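# Accurate Double-Word Addition in Eighteen Operations, Optimal among Addition-Only Programs for $p\ge53$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard branch-free algorithms that add two double-word numbers with relative error $O(u^2)$ use 20 floating-point additions, where $u=2^{-p}$ is the unit roundoff. Stloukal and Jézéquel recently showed that one of them, Madd, has relative error at most $3u^2+O(u^3)$ even when the input words overlap. We obtain the same guarantee with 18 additions. We assume binary arithmetic with $p\ge6$, rounding to nearest with ties to even, no underflow or overflow, and low words at most one eighth of the high words in magnitude. We then prove a matching lower bound for every $p\ge53$. Any straight-line program of at most 17 additions and subtractions that returns a normalized pair has relative error above $2^{-40}u$ on some normalized input. If the result need not be normalized, the minimum in the same model is exactly 15. We also show that the constant 3 is asymptotically attained on overlapping inputs, both by Madd and by the new algorithm.

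**Keywords:** double-word arithmetic, error-free transformations, floating-point error analysis, lower bounds

## 1 Introduction

Double-word arithmetic roughly doubles the working precision by storing a number as a sum of two floating-point numbers. It extends FP64, and it can replace FP64 on processors where FP32 is much faster. Its cost is governed largely by the number of native operations in a few small kernels, as the measurements of Stloukal and Jézéquel [1] illustrate.

For addition there have long been two options. SloppyDWPlusDW takes 11 operations, but cancellation can raise its relative error to 1. AccurateDWPlusDW takes 20 and has relative error at most $3u^2+O(u^3)$ [5, 6]. The Madd algorithm of Zhang and Aiken [8, 9] lowers the leading constant to 2, still with 20 operations. In their study of complex arithmetic, Stloukal and Jézéquel apply Madd to unnormalized products. They show that its relative error is at most $3u^2+O(u^3)$ for low words as large as $(1-u)/8$ times the high words [1, Theorem 4.8].

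This paper determines how many additions that guarantee requires. In the arithmetic described in Section 2, we prove the following.

- For $p\ge6$, **18 additions suffice** to return a normalized sum with relative error at most $3u^2/(1-2u)$, over the whole overlap range of [1] (Theorem 3.3). We know of no earlier branch-free, addition-only algorithm with relative error $O(u^2)$ and fewer than 20 operations, even for normalized inputs.
- For $p\ge53$, **18 additions are necessary** in a straight-line program of additions and subtractions. This holds even if the inputs are normalized and the tolerated relative error is $2^{-40}u$. Without normalization of the result, the minimum is 15 (Theorem 4.1).
- The constant 3 in [1, Theorem 4.8] cannot be lowered, and neither can ours (Proposition 3.4).

Section 2 fixes the notation. Section 3 presents and analyses the algorithm, and Section 4 proves the lower bound. Section 5 compares the algorithms and gives the consequences for complex arithmetic. Related work and conclusions follow in Sections 6 and 7.

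## 2 Notation and preliminaries

### 2.1 Notation

Let $\mathbb F$ be the set of radix-2 floating-point numbers of precision $p\ge6$, with unbounded exponent range. We call its elements floats. Rounding to nearest with ties to even is written $\mathrm{RN}$, and $u=2^{-p}$. For $x\ne0$, let $\operatorname{ufp}(x)=2^{\lfloor\log_2|x|\rfloor}$ and $\operatorname{ulp}(x)=2u\operatorname{ufp}(x)$. Both are zero at $x=0$. A pair $(x_h,x_\ell)$ is *normalized* if $\mathrm{RN}(x_h+x_\ell)=x_h$, which implies $|x_\ell|\le\frac12\operatorname{ulp}(x_h)$.

We use these standard facts without comment:

- A multiple of $2^k$ of magnitude at most $2^{k+p}$ is a float.
- A float of magnitude at least $2^k$ is a multiple of $2^{k+1}u$.
- Rounding a multiple of $2^k$ gives a multiple of $2^k$.
- If $|x|\le2^{k+1}$, then $|\mathrm{RN}(x)-x|\le2^ku$.

Small perturbations of a float are absorbed:
$$x\in\mathbb F,\quad|\eta|<\tfrac u2|x|\quad\Longrightarrow\quad\mathrm{RN}(x+\eta)=x.\tag{2.1}$$
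Sterbenz's lemma states that the difference of two floats of the same sign, within a factor of two of each other, is a float.

For an addition algorithm, $S=x_h+x_\ell+y_h+y_\ell$ denotes the exact sum and $Z=z_h+z_\ell$ the returned value.

### 2.2 Error-free transformations

For $x,y\in\mathbb F$, $\mathrm{TwoSum}(x,y)$ computes
$$s=\mathrm{RN}(x+y),\quad y'=\mathrm{RN}(s-x),\quad x'=\mathrm{RN}(s-y'),\quad e=\mathrm{RN}\bigl(\mathrm{RN}(x-x')+\mathrm{RN}(y-y')\bigr).$$
These six operations always give $s+e=x+y$ [3, 4]. $\mathrm{FastTwoSum}(x,y)$ takes three operations and returns $s$ and $\mathrm{RN}(y-y')$.

We say that $x$ *dominates* $y$ if $y=0$ or $x$ is an integer multiple of $\operatorname{ulp}(y)$. This holds whenever $|x|\ge|y|$. The next lemma is known [10, 14].

**Lemma 2.1.** *If $x$ dominates $y$ and $s=\mathrm{RN}(x+y)$, then $s-x$ and $x+y-s$ are floats. Hence $\mathrm{FastTwoSum}(x,y)$ returns a normalized pair with sum $x+y$.*

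*Proof.* For $|x|\ge|y|$ this is Dekker's theorem [2]. Otherwise let $q=\operatorname{ulp}(y)$. The sum $x+y$ is a multiple of $q$ of magnitude below $2^{p+1}q$, so $x+y-s\in\{0,\pm q\}$. Then $s-x$ is a multiple of $q$ of magnitude at most $|y|+q\le2^pq$. ∎

## 3 Double-word addition with overlapping inputs

### 3.1 Algorithm

Madd computes
$$(s_h,s_\ell)=\mathrm{TwoSum}(x_h,y_h),\quad(t,t_\ell)=\mathrm{TwoSum}(x_\ell,y_\ell),\quad(v,v_\ell)=\mathrm{FastTwoSum}(s_h,t),$$
and returns $\mathrm{FastTwoSum}\bigl(v,\mathrm{RN}(\mathrm{RN}(s_\ell+t_\ell)+v_\ell)\bigr)$.

The errors $t_\ell$ and $v_\ell$ are needed only through their sum, which is $x_\ell+y_\ell-(v-s_h)$. We approximate this sum directly, by running the last five operations of $\mathrm{TwoSum}(x_\ell,y_\ell)$ with $v-s_h$ in place of $t$.

> **Algorithm 1:** ShortDWPlusDW$(x_h,x_\ell,y_h,y_\ell)$
>
> 1. $(s_h,s_\ell)\leftarrow\mathrm{TwoSum}(x_h,y_h)$
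> 2. $t\leftarrow\mathrm{RN}(x_\ell+y_\ell)$
> 3. $v\leftarrow\mathrm{RN}(s_h+t)$
> 4. $\tau\leftarrow\mathrm{RN}(v-s_h)$
> 5. $y'\leftarrow\mathrm{RN}(\tau-x_\ell)$
> 6. $x'\leftarrow\mathrm{RN}(\tau-y')$
> 7. $\delta_x\leftarrow\mathrm{RN}(x_\ell-x')$
> 8. $\delta_y\leftarrow\mathrm{RN}(y_\ell-y')$
> 9. $e\leftarrow\mathrm{RN}(\delta_x+\delta_y)$
> 10. $w\leftarrow\mathrm{RN}(s_\ell+e)$
> 11. **return** $(z_h,z_\ell)\leftarrow\mathrm{FastTwoSum}(v,w)$

The cost is $6+9+3=18$ operations. Lines 8 and 9 are exact in TwoSum but may round here, and the analysis has to control these two errors.

### 3.2 Error analysis

Throughout this subsection we assume
$$|x_\ell|\le|x_h|/8,\qquad|y_\ell|\le|y_h|/8.\tag{3.1}$$
Put $H=x_h+y_h$, $L=x_\ell+y_\ell$, $t_\ell=L-t$ and $\rho=L-\tau$.

**Lemma 3.1.** *The number $s_h$ dominates $x_\ell$ and $t$. Consequently $\tau=v-s_h$ and $S=v+s_\ell+\rho$.*

*Proof.* Let $\mu=\max(|x_h|,|y_h|)$, which we may assume nonzero. Either both high words have magnitude at least $\mu/2$, or $|s_h|\ge\mu/2$. In both cases $s_h$ is a multiple of $\operatorname{ulp}(\mu/2)$. Since $|x_\ell|,|t|\le\mu/4$, it dominates both. Lemma 2.1 gives $\tau=v-s_h$. ∎

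**Lemma 3.2.** *Assume that $s_h+t\notin\mathbb F$ and $1<|s_h+t|<2$. Then $|t_\ell|\le u/2$, and one of the following holds:*

- **(A)** $|e-\rho|\le u^2$ and $|e|\le3u/2$;
- **(B)** $|e-\rho|\le2u^2$, $|e|\le u$ and $|t|\le3u$.

*Proof.* Write $x=x_\ell$ and $y=y_\ell$. The sum $s_h+t$ is a multiple of $\operatorname{ulp}(t)$ but not of $2u$. Hence $|t|<1$, $|L|<1$ and $|t_\ell|\le u/2$. Also $|t-\tau|=|s_h+t-v|\le u$, so $|\rho|\le3u/2$.

If $|x|\ge2$, then $|y|>1$, and $x,y,t,s_h$ are all multiples of $2u$, a contradiction. Thus $|x|<2$. Both $v$ and $s_h$ therefore dominate $x$, and so does $\tau$. By Lemma 2.1 applied to $(\tau,-x)$, lines 6 and 7 are exact. With $D=y-y'$,
$$\delta_x=y'-(\tau-x),\qquad\rho=\delta_x+D,\qquad\delta_y=\mathrm{RN}(D).$$
If $\delta_x=0$ or $D\in\mathbb F$, then $e=\mathrm{RN}(\rho)$ and (A) holds.

Assume from now on that neither $\tau-x$ nor $D$ is a float. Then $\tau\ne0$, and after negating all inputs if necessary, $\tau>0$. Sterbenz's lemma gives
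$$|y'|<2|D|\le3u+2u|y'|,$$
so $|y'|<4u$ and $|D|\le3u/2+4u^2<2u$. Since $\tau-x$ is a multiple of $\operatorname{ulp}(x)$ but not a float,
$$|x|<\operatorname{ufp}(\tau-x)\le2u.\tag{3.2}$$
In particular $x<\tau/2$ and $y'\ge\tau/2$. Since $D$ is not a multiple of $2u^2$,
$$\min(|y|,y')<u.\tag{3.3}$$
Moreover $\tau<6u$ and $|t|<7u$. Thus $|s_h|>1/2$, and $\tau$ is a multiple of $u$. We show that
$$\tau\le2u\quad\text{and}\quad|\delta_x+\delta_y|\le u+u^2.\tag{3.4}$$

*Case 1: $\tau=u$.* Then $s_h=v-u$ is an odd multiple of $u$, so $|s_h|<1\le|v|$. This forces $v=1$ and $s_h=1-u$. Hence $u<t\le2u$ and $u<L\le2u+2u^2$.

If $x\le0$, then $y>u$ and $y'\ge u$, contrary to (3.3). So $0<x<u/2$ and $|\delta_x|\le u^2/2$. Both $y$ and $y'$ are at least $u/2$, so $D$ is a multiple of $u^2$. It lies in $[-u^2/2,\,u+5u^2/2]$ and is not a float. Therefore $D=u+u^2$, and the tie is resolved as $\delta_y=u$. This gives (3.4).

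In the remaining cases $y'\ge u$. Hence $|y|\le u-u^2$ by (3.3), and $D<0$. Recall also that $t\ge\tau-u$.

*Case 2: $\tau=2u$.* From $t\ge u$ we get $L\ge u-u^2/2$. Thus $0<x<u$, $|\delta_x|\le u^2$, $\rho\ge-u-u^2/2$ and $D\ge-u-3u^2/2$. If $D\ge-u-u^2$, then $|\delta_y|\le u$ and (3.4) holds.

Otherwise $D$ is not a multiple of $u^2$, and neither is $y$. Then $y\le u/2-u^2/2$, so $x\ge u/2$ and $\delta_x$ is a multiple of $u^2$. Since $\delta_x=\rho-D>0$, we have $\delta_x=u^2$. As $\delta_y=-u-2u^2$, (3.4) holds again.

*Case 3: $\tau\ge3u$.* If $\tau=3u$, then $L\ge2u-u^2$ and $x\ge u$. The non-float $\tau-x$ then lies in $(0,2u)$, so $\operatorname{ufp}(\tau-x)\le x$. If $\tau\ge4u$, then $L\ge3u-2u^2$ and $x\ge2u-u^2$, so the float $x$ is at least $2u$. Both conclusions contradict (3.2).

By (3.4) and the tie-breaking rule, $|e|\le u$ and $|t|\le3u$. Lines 8 and 9 round numbers of magnitude below $2u$, so each has error at most $u^2$. This proves (B). ∎

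**Theorem 3.3.** *Assume that $p\ge6$ and that (3.1) holds. Then Algorithm 1 returns a normalized pair with $Z=v+w$ and*
$$|Z-S|\le\frac{3u^2}{1-2u}\,|S|.$$

*Proof.* If $s_\ell\ne0$, Sterbenz's lemma implies $|x_h|+|y_h|\le3|H|$, and hence
$$|L|\le\tfrac38|H|,\qquad|S|\ge\tfrac58|H|.\tag{3.5}$$
By Lemma 2.1, it suffices to bound $|v+w-S|$ and to check that $v$ dominates $w$.

*Case 1: $s_h+t\in\mathbb F$.* Then $\tau=t$. Lines 2 and 5–9 form $\mathrm{TwoSum}(x_\ell,y_\ell)$, so $e=t_\ell=\rho$.

If $s_\ell=0$, then $w=t_\ell$ and $v+w=S$. Here $v$ dominates $t$ and $|w|\le|t|$, so $v$ dominates $w$. If $s_\ell\neq0$, then (3.5) gives
$$|s_\ell+e|\le u(|H|+|L|)\le\tfrac{11}5u|S|.$$
Thus $|v+w-S|\le\frac{11}5u^2|S|$ and $|w|<|v|$.

*Case 2: $s_h+t\notin\mathbb F$.* Scale the inputs by a power of two so that Lemma 3.2 applies. With $\eta$ the rounding error of line 10,
$$|v+w-S|\le|e-\rho|+|\eta|.$$

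Suppose that $|s_\ell|\le u$. Then $|S|>1-3u/2$. Under (A) we have $|s_\ell+e|\le5u/2$ and $|\eta|\le2u^2$. Under (B) we have $|s_\ell+e|\le2u$ and $|\eta|\le u^2$. In both cases the total error is at most $3u^2$.

Suppose that $|s_\ell|>u$. Then $|H|>2$, and (3.5) gives
$$\tfrac54<\tfrac58|H|\le|S|\le2+\tfrac u2+u|H|.$$
So $|H|<4$, $|s_\ell|\le2u$ and $|\eta|\le2u^2$. Under (A) the total error is at most $3u^2$. Under (B) it is at most $4u^2$, while $|S|\ge|H|-|L|>2-4u$.

The claimed bound follows in each case. Finally, $|w|\le4u<1\le|v|$. ∎

**Proposition 3.4.** *For every $p\ge6$, there are inputs with $|x_\ell|\le\frac52u|x_h|$ and $|y_\ell|\le u|y_h|$ on which Madd and Algorithm 1 both have relative error $3u^2-O(u^3)$.*

*Proof.* Take
$$x_h=2,\qquad x_\ell=5u,\qquad y_h=-1+u,\qquad y_\ell=3u^2-4u^3.$$
Both algorithms obtain $(s_h,s_\ell)=(1,u)$, $t=5u$ and $v=1+4u$. In Madd, $t_\ell=y_\ell$ and $v_\ell=u$. In Algorithm 1, $y'=-u$ and $\delta_x=0$. Both then compute $\mathrm{RN}(u+y_\ell)=u+2u^2$, followed by $\mathrm{RN}(2u+2u^2)=2u$. They return $Z=1+6u$, whereas $S=1+6u+3u^2-4u^3$. ∎

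## 4 Lower bound on the number of additions

### 4.1 Model and statement

An *addition program* is a finite sequence of *gates*
$$g\leftarrow\mathrm{RN}(\alpha_1g_1+\alpha_2g_2),\qquad\alpha_1,\alpha_2\in\{-1,1\}.$$
The *parents* $g_1,g_2$ are inputs or earlier gates, and may coincide. Inputs and gates are called *nodes*. The outputs $z_h,z_\ell$ are two nodes, possibly negated, and any quantity attached to a negated output is negated with it. The program may depend on $p$ and need not be built from error-free transformations.

**Theorem 4.1.** *Let $p\ge53$. Assume that an addition program satisfies*
$$|Z-S|\le2^{-40}u\,|S|\tag{4.1}$$
*for all normalized pairs $(x_h,x_\ell)$ and $(y_h,y_\ell)$. Then it has at least 15 gates. If its outputs also satisfy $|z_\ell|\le\frac12\operatorname{ulp}(z_h)$ for all these inputs, it has at least 18 gates. Both bounds are attained.*

For binary64 the tolerance in (4.1) is $8192u^2$. Theorem 3.3 gives the upper bounds, since stopping after line 10 and returning $(v,w)$ takes 15 operations.

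For the rest of the section, fix $p\ge53$ and a program $\mathcal P$ with $n\le17$ gates that satisfies (4.1). We remove seven gates by making the high words cancel. We then show that eight gates remain, or eleven if the result is normalized.

### 4.2 Propagation of a small input

For an input $x$ and a set $K$ of nodes not containing $x$, define an integer $[x|K](g)$ at every node $g$. It is $1$ at $x$, and $0$ at the other inputs and on $K$. At each remaining gate,
$$[x|K](g)=\alpha_1[x|K](g_1)+\alpha_2[x|K](g_2).$$
This describes the propagation of a small value of $x$ when the nodes of $K$ absorb it. If $[x|K](g)\ne0$, there is a path from $x$ to $g$ that avoids $K$.

Let $f_x=[x|\varnothing]$, the coefficient of $x$ in exact arithmetic, and let $V_x=\{g:f_x(g)\ne0\}$. Consider a set $K$ on which some fixed linear combination of the $f_x$ is nonzero and outside which it vanishes, or a union of such sets. A gate outside $K$ has either both parents or no parent in $K$. In the first case we call it an *exit* of $K$. Only sets of this kind occur below.

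**Lemma 4.2.** *If $g\notin K$ and $[x|K](g)\ne f_x(g)$, then $g$ or one of its ancestors is an exit of $K$ with $f_x\ne0$.*

*Proof.* Among $g$ and its ancestors, take the first node outside $K$ where the two functions differ. It is a gate with a parent in $K$, hence an exit. There $[x|K]=0$, so $f_x\ne0$. ∎

We will also meet programs in which one input, $s$, may carry any nonzero integer coefficient. The definitions and both lemmas of this subsection apply to them, with $x\neq s$ in Lemma 4.3.

**Lemma 4.3.** *Consider a program with at most $\nu$ gates, and input values with sum $\sigma$, where $|\sigma|\le3/2$ and the input $x$ is zero. Assume that the exact values $F(g)$ of all nodes are floats and multiples of $2^{-j}$, with $j+\nu\le36$. Let $K=\{g:F(g)\ne0\}$. If (4.1) holds after $x$ is changed to $\delta=2^{-38}u$, then*
$$F(z_h)+F(z_\ell)=\sigma,\qquad[x|K](z_h)+[x|K](z_\ell)=1.$$

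*Proof.* We have $\delta\,|[x|K]|\le2^\nu\delta\le2^{-j-2}u$. By induction and (2.1), the computed value is $F(g)$ on $K$ and $\delta[x|K](g)$ outside $K$. Thus
$$Z-S=\bigl(F(z_h)+F(z_\ell)-\sigma\bigr)+\delta\bigl([x|K](z_h)+[x|K](z_\ell)-1\bigr).$$
This is a multiple of $\delta$, and (4.1) makes it smaller than $\delta$ in magnitude, so it is zero. The first term is a multiple of $2^{-j}$ and the second is smaller than $2^{-j}$ in magnitude. Hence both vanish. ∎

### 4.3 Removing the high words

**Lemma 4.4.** *There is a program $\mathcal Q$ with inputs $s,a,b$ and at most $n-7\le10$ gates, in which $s$ may carry nonzero integer coefficients, with the following properties. For $s\in\{0,1\}$ and floats $|a|,|b|\le2^{-25}$:*

1. *$\mathcal Q$ returns the same pair as $\mathcal P$ does on a normalized input with sum $s+a+b$.*
2. *The value of each gate, before or after rounding, is within $10\cdot2^{13}u$ of its value in exact arithmetic.*

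*Proof.* Write $X=V_{x_h}$ and $Y=V_{y_h}$. Apply Lemma 4.3 with zero low words, $(x_h,y_h)=(1,2^{-18})$ and $x=x_\ell$. Since $|f_{y_h}|\le2^{17}$, we have $K=X\cup Y$. So one output $z$ is reached from $x_\ell$ by a path avoiding $X\cup Y$.

Next take $(x_h,y_h)=(1,0)$ with $x=y_h$, and $(0,1)$ with $x=x_h$. The other output $z^*$ then has $f_{x_h}=f_{y_h}=1$, and
$$[y_h|X](z)=[x_h|Y](z)=1.\tag{4.2}$$

Let $U=\{g:f_{x_h}(g)\ne f_{y_h}(g)\}$. Neither output lies in $U$. Call a gate *null* if it is an exit of $U$ with $f_{x_h}=0$, or, recursively, if both its parents are null. The path from $x_\ell$ shows that $z$ is not null. We identify seven distinct gates.

*Two gates in $U$.* By (4.2) and Lemma 4.2, there is a gate in $Y\setminus X$ and a gate in $X\setminus Y$.

*Three exits of $U$.* By (4.2), some path from $y_h$ to $z$ avoids $X$. Let $g_y$ be the successor of its last node in $Y$. Then $g_y$ is a null exit with both parents in $Y\setminus X$, and the rest of the path avoids $X\cup Y$. Symmetrically there is a null exit $g_x$ with both parents in $X\setminus Y$. The first node outside $U$ with $f_{x_h}\ne0$ is a third exit.

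*Two gates with a null parent.* Take the successors of $g_x$ and $g_y$ on their paths to $z$. If they coincide, that gate is null, hence differs from $z$, and we take it together with its successor. These two gates lie outside $X\cup Y$ and are not exits of $U$.

To form $\mathcal Q$, rename $x_\ell,y_\ell$ as $a,b$, delete $U$, and replace each exit $g$ of $U$ by the operand $f_{x_h}(g)s$. Delete the null gates, and bypass each gate with exactly one null parent. At most $n-7$ gates remain, and on them $f_s=f_{x_h}=f_{y_h}$.

The running maximum of $|f_{x_h}|+|f_{y_h}|$ at most doubles at each gate of $\mathcal P$. It does not increase at $g_x$, $g_y$ or the two gates with a null parent found above. So it never exceeds $2^{13}$, and $|f_s|\le2^{13-j}$ at a gate of $\mathcal Q$ followed by $j$ further gates of $\mathcal Q$. Also $|f_a|+|f_b|\le2^{10}$.

Property 2 now follows by induction. The argument of such a gate is below $2^{14-j}$ in magnitude, so its rounding error is at most $2^{13-j}u$. This error reaches any later gate multiplied by at most $2^j$, and there are at most ten such errors. In particular, every node of $\mathcal Q$ is within $\frac32\,2^{-15}$ of $f_s(g)s$.

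For property 1, let $M=2^{p-13}$ and run $\mathcal P$ on the normalized pairs $(M,a)$ and $(s-M,b)$. The integer
$$N(g)=f_{x_h}(g)M+f_{y_h}(g)(s-M)$$
has magnitude at most $2^p$, so it is a float. On $U$ we have $|N(g)|\ge M-2^{13}>3M/4$, and hence $\frac u2|N(g)|>\frac32\,2^{-15}$. By induction and (2.1), nodes of $U$ take the value $N(g)$, exits of $U$ take the value $f_{x_h}(g)s$, and the remaining computation is that of $\mathcal Q$. ∎

### 4.4 Eight further gates

From now on we work in $\mathcal Q$. The *form* of a node is the vector $(f_s,f_a,f_b)$, and its *support* is the set of inputs with nonzero coefficient. Put
$$h_a=[a|V_s\cup V_b],\qquad h_b=[b|V_s\cup V_a],\qquad\beta=2^{-26}.$$

Apply Lemma 4.3 with $x=a$ at $(s,a,b)=(1,0,0)$, $(1,0,\beta)$ and $(0,0,\beta)$. The sets $K$ are $V_s$, $V_s\cup V_b$ and $V_b$. Do the same with $a$ and $b$ exchanged. Since $f_s(z^*)=1$, we find that $z$ has zero form, that $z^*$ has form $(1,1,1)$, and that
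$$[a|V_s](z)=[a|V_b](z)=[b|V_a](z)=h_a(z)=h_b(z)=1.\tag{4.3}$$

Call a gate *mixing* if the forms of its parents are linearly independent, and *plain* otherwise. Gates of zero form are plain. We use three observations.

- **(M1)** A plain gate of nonzero form has a parent with a proportional form. So a node of nonzero form has a form proportional to that of an input, or of a mixing gate that is the node itself or an ancestor.
- **(M2)** An exit of nonzero form is mixing, since its form is proportional to that of neither parent.
- **(M3)** A gate with $h_a\ne0$ lies outside $V_s\cup V_b$ and is not an exit of this set. Both its parents therefore lie outside this set, and it is plain. The same holds with $a$ and $b$ exchanged.

**Lemma 4.5.** *Each of $V_s,V_a,V_b$ has a mixing exit, and there are mixing gates with supports $\{a\}$ and $\{b\}$. In total there are at least five mixing gates.*

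*Proof.* The first sentence follows from (4.3), Lemma 4.2 and (M2). By (M1), the first mixing gate $m$ has a support of size two, and a later mixing gate $m'$ has full support. This gives four mixing gates.

Suppose there are no others. Let $x$ be the input missing from the support of $m$, and take a mixing exit of $V_x$. Its parents have independent forms with $f_x\ne0$. By (M1), one has support $\{x\}$ and the other has a form proportional to that of $m'$. The exit therefore has a support of size two and comes after $m'$. It is a fifth mixing gate. ∎

**Lemma 4.6.** *Assume that $h_a(g)\ne0$ and $h_b(g)\ne0$. Then $g$ and both its parents have zero form. Moreover $g$ has two distinct proper ancestors $d_a,d_b$ of zero form, where both parents of $d_a$ have support $\{a\}$ and both parents of $d_b$ have support $\{b\}$.*

*Proof.* No input satisfies the assumption, and (M3) gives the first claim. Some path from $a$ to $g$ avoids $V_s\cup V_b$. Let $d_a$ be the successor of its last node of nonzero form. Then $d_a$ has zero form and a parent with support $\{a\}$, so both its parents have that support. In particular $d_a\ne g$. Define $d_b$ symmetrically. ∎

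Lemma 4.6 applied to $z$ gives three plain gates $d_a,d_b,z$. Together with Lemma 4.5, this shows that $\mathcal Q$ has at least eight gates. Hence $n\ge15$.

### 4.5 The cost of normalization

Assume now that the outputs of $\mathcal P$ satisfy $|z_\ell|\le\frac12\operatorname{ulp}(z_h)$ on all normalized inputs. The input $(1,0,0)$ of $\mathcal Q$ shows that $z=z_\ell$. Put
$$\theta=[a|V_s]-[b|V_s].$$
This function vanishes on $V_s$ and on the exits of $V_s$.

A normalized low word must jump when the exact sum crosses the midpoint of two consecutive floats. The next lemma locates a gate where the jump starts.

**Lemma 4.7.** *Some ancestor $J_a\in V_s$ of $z$ has a parent $\omega_a$ with $h_a(\omega_a)\ne0$ and $\theta(\omega_a)=0$. Likewise, some ancestor $J_b\in V_s$ of $z$ has a parent $\omega_b$ with $h_b(\omega_b)\ne0$ and $\theta(\omega_b)=0$.*

*Proof.* By symmetry it suffices to prove the first claim. We have $|\theta|\le2^{10}$. At most five gates are plain, so $|h_a|\le2^5$ by (M3). Let $\xi=2^{-12}$ and $\varepsilon=2^{-34}$, and consider the two runs
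$$s=1,\qquad a=(\xi\pm\varepsilon)u,\qquad b=\beta+(1-\xi)u.$$
With $F=f_s+\beta f_b$, we claim that each node has the value
$$F(g)+u\bigl(k_\pm(g)+\xi\theta(g)\pm\varepsilon h_a(g)\bigr),\qquad k_\pm(g)\in\mathbb Z,\tag{4.4}$$
where $k_\pm(g)=\alpha_1k_\pm(g_1)+\alpha_2k_\pm(g_2)$ at gates outside $V_s$.

This holds at the inputs, with $k_\pm(b)=1$ and $k_\pm(s)=k_\pm(a)=0$. By Lemma 4.4, the value of every gate before or after rounding is at distance less than $2^{17}u$ from $F(g)$. The induction has three cases.

- If $g\in V_s$, its value exceeds $1/2$ in magnitude and is a multiple of $u$, as is $F(g)$. Here $\theta(g)=h_a(g)=0$.
- If $g\in V_b\setminus V_s$, then $2^{-26}\le|F(g)|\le2^{-16}$. The number $F(g)+u(k_\pm(g)+\xi\theta(g))$ is a multiple of $2^{-12}u$ with magnitude between $2^{-27}$ and $2^{-15}$, so it is a float. At most one parent has $h_a\neq0$, so the argument of $g$ differs from this float by at most $2^{-29}u$. Apply (2.1).
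- If $g\notin V_s\cup V_b$, its argument is a multiple of $2^{-34}u$ of magnitude below $2^{17}u$. The gate is exact.

In the two runs, $S=1+\beta+u\pm\varepsilon u$ and $|Z-S|<\varepsilon u$. The number $1+\beta+u$ is a midpoint. Normalization therefore forces $z_h=1+\beta+2u$ in the first run and $z_h=1+\beta$ in the second. The two values of $z$ differ by more than $u$, so $k_+(z)\ne k_-(z)$.

Let $J_a$ be the first node among $z$ and its ancestors with $k_+\ne k_-$. By the recurrence, it is a gate of $V_s$. Its arguments in the two runs differ, so one parent $\omega_a$ has $h_a\ne0$. The other parent lies in $V_s$. Up to a common sign, the two arguments are
$$u\bigl(I+\xi\theta(\omega_a)\pm\varepsilon h_a(\omega_a)\bigr)$$
with the same integer $I$.

If $\theta(\omega_a)\ne0$, then $2^{-12}\le|\xi\theta(\omega_a)|\le1/4$, while $|\varepsilon h_a(\omega_a)|\le2^{-29}$. Both arguments then lie strictly between the same two consecutive multiples of $u/2$. They exceed $1/2$ in magnitude, so they round to the same float, a contradiction. ∎

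**Lemma 4.8.** *The properties in Lemmas 4.5–4.7 cannot hold with at most ten gates.*

*Proof.* The nodes $\omega_a,\omega_b$ are not inputs, because $\theta(a)=1$ and $\theta(b)=-1$. By (M3) they are plain gates. The gate $J_a$ is plain exactly when $\omega_a$ has zero form, and likewise for $J_b$. A gate of $V_s$ has at most one parent outside $V_s$, so $\omega_a\ne\omega_b$ implies $J_a\ne J_b$.

Take a path from the later of $J_a,J_b$ to $z$. Its first node $e_2$ outside $V_s$ is an exit of $V_s$. Its last node $r$ before $z$ has zero form, by Lemma 4.6. Both $e_2$ and $r$ come after $J_a$ and $J_b$.

*Case 1: $\omega_a=\omega_b$.* Apply Lemma 4.6 to this gate. Then $d_a,d_b,\omega_a,J_a,r,z$ are six distinct plain gates. With five mixing gates, this makes eleven.

*Case 2: $\omega_a\ne\omega_b$, and both have zero form.* Then $\omega_a,\omega_b,J_a,J_b,r,z$ are six distinct plain gates, which again makes eleven.

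*Case 3: one of them has nonzero form.* By symmetry, assume that $\omega_a$ has support $\{a\}$, and that it precedes $\omega_b$ if $\omega_b$ also has nonzero form. Take $d_a,d_b$ from Lemma 4.6 applied to $z$. We have five distinct plain gates:
$$d_a,\quad d_b,\quad z,\quad\omega_a,\quad\begin{cases}J_b&\text{if $\omega_b$ has zero form,}\\ \omega_b&\text{otherwise.}\end{cases}\tag{4.5}$$
So these are all the plain gates, and there are exactly five mixing gates. The only gates of zero form are $d_a,d_b,z$. None of them is an exit of $V_s$, so $e_2$ is mixing.

We have $\theta(\omega_a)=0\ne f_a(\omega_a)-f_b(\omega_a)$. By Lemma 4.2 and (M2), a mixing exit $e_1$ of $V_s$ precedes $\omega_a$. Some parent of $e_1$ has a support strictly containing $\{s\}$, so by (M1) a mixing gate $m\in V_s$ precedes $e_1$. Thus $m,e_1,J_a,e_2$ are four mixing gates, in this order.

*Case 3a: $\omega_b$ has zero form.* Since $h_b(d_a)=0$ and $\omega_b\neq z$, we have $\omega_b=d_b$. Hence $r=d_a$, which comes after $\omega_a$ and $\omega_b$.

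By (M3) and (4.5), the only node before $\omega_a$ with $h_a\ne0$ is $a$. So $a$ is a parent of $\omega_a$. Its other parent $a^*$ has $\theta(a^*)\ne0$. We have $a^*\ne a$, since otherwise $\theta(\omega_a)=f_a(\omega_a)\ne0$. By (M3), $a^*$ lies outside $V_s\cup V_b$, so it is a gate. It is not in (4.5), because it precedes $\omega_a,d_a,z$ and $\theta$ vanishes at $d_b$ and $J_b$. Thus $a^*$ is a mixing gate with support $\{a\}$.

Similarly, the only node before $d_b$ with $h_b\ne0$ is $b$, so $b$ is a parent of $d_b$. Its other parent $b^*$ has support $\{b\}$ and $\theta(b^*)\ne0$. We have $b^*\ne b$, since otherwise $h_b(d_b)=f_b(d_b)=0$. By (4.5), $b^*$ is mixing.

Since $\theta$ vanishes at $m,e_1,J_a,e_2$, the gates $a^*$ and $b^*$ bring the number of mixing gates to six, a contradiction.

*Case 3b: $\omega_b$ has support $\{b\}$.* The five mixing gates are $m,e_1,J_a,J_b,e_2$, and $m,e_1$ are the first two. By (M1), $m$ has support $\{s,x\}$ and $e_1$ has support $\{x\}$ for some $x\in\{a,b\}$. Let $y$ be the other element of $\{a,b\}$.

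The mixing gate with support $\{y\}$ from Lemma 4.5 must be $e_2$. It has a parent in $V_s\cap V_y$. The first node of $V_s\cap V_y$ has one parent in $V_s\setminus V_y$ and one in $V_y\setminus V_s$, so it is mixing. It is neither $m$ nor $J_x$, so it is $J_y$.

Now $J_y$ and $e_2$ lie in $V_y$, while each of $m,e_1,J_x$ has a parent outside $V_y$. Hence $V_y$ has no mixing exit, contrary to Lemma 4.5. ∎

Since $\mathcal Q$ has at most ten gates, Lemma 4.8 rules out $n\le17$. This completes the proof of Theorem 4.1. ∎

For $p=53$, no input used in this proof causes underflow or overflow in binary64. The theorem therefore applies to that format itself.

## 5 Comparison of error bounds and operation counts

Table 1 compares the addition algorithms. Madd keeps the smaller error constant for normalized inputs. For overlapping inputs, Madd and Algorithm 1 have the same sharp constant.

| Addition | Operations | Normalized inputs | Overlapping inputs |
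|---|---|---|---|
| SloppyDWPlusDW | 11 | error can reach $1$ | error can reach $1$ |
| AccurateDWPlusDW | 20 | $3u^2$ [6] | $(3o+15)u^2$ [10] |
| Madd | 20 | $2u^2$ [8] | $3u^2$ [1] |
| Algorithm 1 | **18** | $3u^2$ | $3u^2$ |

*Table 1: Leading terms of the relative error bounds. In the last column, each low word is at most $ou$ times its high word in magnitude, with $1\le o\le\frac1{8u}-2$.*

Algorithm 1 can replace Madd in the complex arithmetic of [1]. There, each component of a product is a sum $P+Q$ of two products of normalized double-word numbers. DWTimesDW2 without its final FastTwoSum computes each product in five operations, with relative error at most $5u^2$ [7]. The resulting low word is at most $(3+8u+9u^2+5u^3+u^4)u$ times the high word in magnitude [1, Section 5.1]. This factor is below $1/8$ for $p\ge6$, so Theorem 3.3 applies.

Assume $P+Q\ne0$, and put $\kappa=(|P|+|Q|)/|P+Q|$ and $\varepsilon_{\rm add}=3u^2/(1-2u)$. The triangle inequality bounds the relative error of the component by
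$$\varepsilon_{\rm add}+5\kappa u^2(1+\varepsilon_{\rm add}).$$
The leading-order bound $(3+5\kappa)u^2$ of [1] thus costs 56 operations per complex product instead of 60. The two corresponding complex divisions drop from 115 and 117 operations to 111 and 113, with unchanged leading-order bounds. We do not claim that these complex counts are minimal.

We have not measured running times. The longest dependency chain has 11 operations in Algorithm 1 and 10 in Madd, so the saving concerns throughput rather than latency.

## 6 Related work

### 6.1 Double-word addition

The error-free transformations used here are due to Møller, Knuth and Dekker [2–4]. The sloppy and accurate additions appear in the QD library [5]. Their rigorous analysis is due to Joldes, Muller and Popescu [6], and was formalized by Muller and Rideau [7]. Yang et al. [10] studied overlapping inputs and proposed leaving products unnormalized. Stloukal and Jézéquel [1] extended that analysis to Madd. Algorithm 1 keeps Madd's order of summation, and its new step is the joint recovery of two rounding errors.

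Other instruction sets lead to other counts. Hubrecht, Jeannerod and Muller [12] obtain shorter algorithms from a fused operator $ab+cd+e$. Graillat, Muller and Ogita [13] compute the correctly rounded sum of two double-word numbers, as a single float, with at most 25 operations and four tests.

### 6.2 Minimality results

The closest earlier lower bound is that of Kornerup, Lefèvre, Louvet and Muller [11]. They showed by exhaustive search that the six operations of TwoSum are minimal among programs of additions and subtractions without comparisons. We use the same model, with a direct proof in place of a search. The removal of gates in Lemma 4.4 follows the classical gate-elimination method of circuit complexity.

Zhang and Aiken [9] report that the network underlying Madd is optimal among accumulation networks, whose gates are whole TwoSums or additions. This is consistent with our result. Algorithm 1 shares operations between a TwoSum and a FastTwoSum, so it is not such a network.

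## 7 Conclusion

For $p\ge53$, the smallest addition program that returns a normalized double-word sum with relative error at most $3u^2/(1-2u)$ has exactly 18 operations. Without normalization it has exactly 15. Neither count falls if the tolerance is relaxed to $2^{-40}u$, and neither rises if the low words may be as large as one eighth of the high words.

The algorithm is valid for every $p\ge6$, but the lower bound does not cover programs specific to a smaller format such as binary32. It also does not cover comparisons, magnitude-selection instructions, multiplications or fused operations. It remains open whether Madd's constant 2 for normalized inputs can be reached with 18 or 19 additions.
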